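\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{\bf Optimal information rate of secret sharing schemes on sparse graphs of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Csirmaz and Tardos proved that the information complexity of a tree, the
reciprocal of its information rate, equals its star cover rate $s$. We prove
this for every graph whose girth is at least $4s+2$, and for these graphs we
determine the whole region of achievable share sizes. They include all graphs
of maximum degree $d$ and girth at least $2d+2$, and all planar graphs of girth
at least $10$. A graph of girth at least $6$ has complexity below $2$ exactly
when its vertices of degree at least three induce a forest. Its complexity is
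then $2-1/c$ for an integer $c$ computable in linear time. If only linear
schemes are allowed, star covers are optimal for every graph of girth at least
$5$, whatever the value of $s$.

\medskip
\noindent{\bf Keywords. } Secret sharing scheme; information rate; girth; star
cover; entropy method.
\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout the paper $G$ is a finite simple graph without isolated vertices,
and $N(v)$ is the set of neighbors of $v$ in $G$. The girth of a forest is
infinite. A {\em secret sharing scheme on $G$} consists of jointly distributed
discrete random variables of finite entropy: a secret $\xi$ with $H(\xi)>0$,
and a share $S_v$ for each vertex $v$. The two shares on any edge must
determine $\xi$, and the shares on any independent set must be jointly
independent of $\xi$. The scheme is {\em linear} if the secret and the shares
are linear, vector valued functions of a uniform random vector over a finite
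field.

The {\em load vector} of a scheme is given by $\ell(v)=H(S_v)/H(\xi)$. The
{\em information complexity} $\sigma(G)$ is the infimum of $\max_v\ell(v)$ over
all schemes on $G$, and $1/\sigma(G)$ is the {\em information rate}. We write
$\lambda(G)$ for the same infimum over linear schemes.

A {\em star cover} of $G$ assigns nonnegative weights to the star subgraphs of
$G$ so that the stars containing any given edge have total weight at least $1$.
The weight of a vertex is the total weight of the stars containing it. Let
$P(G)$ be the set of vectors $\ell$ for which some star cover gives each vertex
$v$ weight at most $\ell(v)$. The {\em star cover rate} $s(G)$ is the least $s$
with $(s,\dots,s)\in P(G)$. Stinson's construction \cite{stinson} gives
$\sigma(G)\le\lambda(G)\le s(G)$, and $s(G)\le(d+1)/2$ when the maximum degree
is $d$.

Csirmaz and Tardos \cite{ct} call a vertex set $X$ a {\em core} if it induces a
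connected subgraph and its elements $x$ have pairwise nonadjacent neighbors
$x'\notin X$ with $N(x')\cap X=\{x\}$. They prove that a core of size $c$
forces $\sigma(G)\ge2-1/c$, and that $\sigma(G)=s(G)=2-1/c$ for a tree whose
largest core has size $c$.

For graphs with cycles, star covers were known to be optimal in several special
families. Csirmaz and Ligeti \cite{cl1} treat graphs of girth at least $6$ in
which no two vertices of degree at least three are adjacent; see \cite{gl3} for
such graphs with shorter cycles. Cycles with pendant edges or paths, and small
graphs of girth at least $5$, are studied in \cite{gl1,hl}. Lu and Fu
\cite{lf1,lf2} find the optimal average load of trees, and study it for
unicyclic and bipartite graphs. Following van Dijk \cite{dijk}, particular
graphs of maximum degree $d$ and complexity $(d+1)/2$ were constructed in
\cite{blundo,cl2,gl2}. Those in \cite{cl2} can have arbitrarily large girth.

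We show that no special structure is needed: star covers are optimal as soon as
the girth is large compared to $s(G)$. The lower bounds come from the following
relaxation of cores, in which a vertex of $G$ may be used many times.

\begin{definition}\label{def:core}\rm
An {\em unfolded core} of $G$ is a nonempty finite simple graph $U$ together
with two maps $x\mapsto\bar x$ and $x\mapsto x'$ from $V(U)$ to $V(G)$, subject
to one condition. If $y_1,\dots,y_j$ are the neighbors of $x$ in $U$, then
$x',\bar y_1,\dots,\bar y_j$ are $j+1$ distinct neighbors of $\bar x$ in $G$.
\end{definition}

We write $n(U)$ and $e(U)$ for the numbers of vertices and edges of $U$. Every
nonempty subgraph of an unfolded core is an unfolded core. If $G$ is a tree and
$U$ is connected, then $x\mapsto\bar x$ takes paths to paths, so it embeds $U$
as a subtree, and every $x'$ lies outside this subtree. Thus the connected
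unfolded cores of a tree are just its cores.

\begin{theorem}\label{thm:main}
Let $k\ge1$ be an integer. Suppose that $G$ has girth at least $4k+2$, or that
$G$ is bipartite and has girth at least $2k+4$. Then
$$
   \min\{s(G),\,k+1\}\le\sigma(G)\le s(G).
$$
If moreover $s(G)\le k+1$, then the load vector of every scheme on $G$ belongs
to $P(G)$, and
$$
   \sigma(G)=s(G)=1+\max_U\frac{e(U)}{n(U)},
$$
where $U$ runs over the unfolded cores of $G$.
\end{theorem}

Taking $k=\lfloor s(G)\rfloor$, we see that the second part applies whenever
the girth is at least $4s(G)+2$. Stinson's construction meets the bounds
prescribed by any vector of $P(G)$ up to an arbitrarily small error. So in this
case $P(G)$ is exactly the closed region of achievable share sizes, and the
optimal maximum, average or weighted average load can be computed in polynomial
time.

The case $k=1$ already extends the formula of \cite{ct} from trees to all
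graphs of girth at least $6$ and complexity below $2$.

\begin{theorem}\label{thm:six}
Let $G$ have girth at least $6$. If its vertices of degree at least three
induce a forest, then its connected unfolded cores have a largest number $c$ of
vertices, and
$$
   \sigma(G)=2-1/c .
$$
The number $c$ can be computed in linear time, and there is a linear scheme on
$G$ with a secret of $c$ field elements and shares of at most $2c-1$ field
elements.

If these vertices do not induce a forest, then $\sigma(G)\ge2$, with equality
when $G$ has maximum degree three or has only one cycle.
\end{theorem}

Unfolding is necessary here. Take a six-cycle $wv_1\dots v_5$ and attach a leaf
to each $v_i$. The largest core has five vertices and gives the bound $9/5$.
The walk $w,v_1,\dots,v_5,w$ is an unfolded core with seven vertices, and gives
the true value $13/7$.

Larger values of $k$ yield exact results above $2$, a range that the bound
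$2-1/c$ cannot reach.

\begin{corollary}\label{cor}
\begin{itemize}
\item[\rm(i)] If $G$ has maximum degree $d\ge2$ and girth at least
$4\lfloor d/2\rfloor+2$, then $\sigma(G)=s(G)$. If $G$ is also regular, this
value is $(d+1)/2$.
\item[\rm(ii)] If $G$ is planar and has girth at least $10$, then
$\sigma(G)=s(G)$.
\item[\rm(iii)] Every rational number that is at least $2$ is the information
complexity of some graph.
\end{itemize}
\end{corollary}

For linear schemes a constant girth is enough.

\begin{theorem}\label{thm:linear}
If $G$ has girth at least $5$, then the load vector of every linear scheme on
$G$ belongs to $P(G)$. In particular $\lambda(G)=s(G)$.
\end{theorem}

The four-cycle has $\sigma=\lambda=1$ and $s=3/2$. Hence the girth condition of
Theorem~\ref{thm:linear} is best possible, and that of Theorem~\ref{thm:six}
could be lowered by at most one. We do not know whether the girth in
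Theorem~\ref{thm:main} really has to grow with $k$.

Our main tool is a potential function that drops by one for each edge of an
unfolded core. The inequality behind a single step, Lemma~\ref{lem:step}, is
essentially the one used by Csirmaz \cite{cube} in his induction on the
dimension of the hypercube, and again in \cite{gl2}. What is new is that the
step is run on an arbitrary dual solution of the star cover problem, in an
order that keeps it local. The order uses star forests to keep monotone paths
short, an idea found in the work of Roditty, Shoham and Yuster \cite{rsy} on
edge-ordered graphs. Theorem~\ref{thm:linear} is an exact counterpart of the
bounds for linear schemes that Beimel, G\'al and Paterson \cite{bgp} derived
from graphs without four-cycles; see \cite{bbpt} for lower bounds with vector
valued secrets.

Section~\ref{sec:lower} contains the entropy bound. In Section~\ref{sec:cover}
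we describe $P(G)$ by unfolded cores and deduce Theorem~\ref{thm:main} and
Corollary~\ref{cor}. Theorem~\ref{thm:linear} is proved in
Section~\ref{sec:linear}, and Theorem~\ref{thm:six} in Section~\ref{sec:alg}.

\section{Information complexity of graphs of large girth}\label{sec:lower}

Fix a scheme on $G$ with load vector $\ell$. We denote unions of vertex sets by
juxtaposition and identify a vertex with its singleton. Let $S_C$ be the
collection of the shares on the set $C$, and put
$$
   h(v\mid C)=\frac{H(S_v\mid S_C,\xi)}{H(\xi)} .
$$
We use only the following properties:
\begin{itemize}
\item[(a)] $h(v\mid C)\ge0$ and $h(v\mid\emptyset)=\ell(v)$;
\item[(b)] $h(v\mid C)\ge h(v\mid C')$ when $C\subseteq C'$;
\item[(c)] $h(u\mid C)+h(v\mid Cu)=h(v\mid C)+h(u\mid Cv)$;
\item[(d)] $h(v\mid C)\ge1+h(v\mid Cu)$ when $uv$ is an edge and both $Cu$ and
$Cv$ are independent.
\end{itemize}
The first three are standard facts on entropy, together with the independence
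of a single share from the secret. Under the assumptions of (d) we have
\begin{align*}
 H(S_v\mid S_C,\xi)&=H(S_v\mid S_C)\ge H(S_v\mid S_{Cu})\\
   &=H(S_v,\xi\mid S_{Cu})\\
   &=H(\xi)+H(S_v\mid S_{Cu},\xi).
\end{align*}
The three equalities hold, in this order, because $Cv$ is independent, $uv$ is
an edge, and $Cu$ is independent. This proves (d).

\begin{lemma}\label{lem:step}
Let $uv$ be an edge of $G$ and let $C$, $Q$ be vertex sets. If $Cu$ and $Cv$
are independent, then
$$
  h(u\mid Q)+h(v\mid C)\ge1+h(u\mid CQv)+h(v\mid CQ).
$$
\end{lemma}
\begin{IEEEproof}
By (b) we have $h(u\mid Q)\ge h(u\mid CQ)$. By (d) and (b) we have
$h(v\mid C)\ge1+h(v\mid CQu)$. Add the two inequalities and apply (c) to the
set $CQ$.
\end{IEEEproof}

\begin{lemma}\label{lem:entropy}
Let $k\ge1$, and suppose that $G$ has no cycle of length at most $2k+2$ and no
odd cycle of length at most $4k+1$. Let $U$ be an unfolded core of $G$ that has
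an orientation with all outdegrees at most $k$. Then
\begin{equation}\label{eq:core}
   \sum_{x\in V(U)}\ell(\bar x)\ge n(U)+e(U).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Replace each vertex $x$ of $U$ by two copies $x_0,x_1$, and each edge $xy$ by
the edges $x_0y_1$ and $x_1y_0$. The two maps and the orientation carry over to
the new graph, and both sides of (\ref{eq:core}) double. So we may assume that
$U$ is bipartite, with classes $A$ and $B$.

At each vertex label the outgoing edges with distinct numbers from
$\{1,\dots,k\}$. An edge with label $i$ belongs to {\em round} $2i-1$ if its
tail is in $B$, and to round $2i$ if its tail is in $A$. Thus a vertex of $B$
meets at most one edge of each odd round, and a vertex of $A$ meets at most one
edge of each even round. We process the edges one at a time, going through the
rounds $1,\dots,2k$ in order. The order within a round is arbitrary.

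Each $x\in V(U)$ carries a set $W_x\subseteq V(G)$. Initially $W_a=\{a'\}$ for
$a\in A$ and $W_b=\emptyset$ for $b\in B$. To process the edge $ab$, where
$a\in A$ and $b\in B$, we make the simultaneous replacements
$$
  W_a\leftarrow W_a\cup W_b\cup\{\bar b\},\qquad W_b\leftarrow W_a\cup W_b .
$$

We first show that the elements of $W_x$ stay close to $\bar x$. A walk is
{\em non-backtracking} if it never traverses an edge and immediately returns
along it. We regard the initial state as round $0$.

\smallskip
{\em Claim 1.} At any moment of round $r$, each $w\in W_x$ is the starting
point of a non-backtracking walk in $G$ that ends at $\bar x$ and has the
following properties.
\begin{itemize}
\item[(i)] Its length is between $1$ and $r+1$. The length is odd if $x\in A$
and even if $x\in B$.
\item[(ii)] Either its next to last vertex is $\bar y$ for an edge $xy$ that
has already been processed, or $x\in A$ and this vertex is $x'$.
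\end{itemize}

Initially the one-edge walks from $a'$ to $\bar a$ will do. Suppose that the
claim holds just before $ab$ is processed in round $r$. At this moment the
walks for $W_a$ and $W_b$ can be taken to have length at most $r$. Indeed, if
$r$ is odd, then $W_b$ has not changed since the end of round $r-1$, while the
walks for $W_a$ have odd length at most $r+1$, hence at most $r$. If $r$ is
even, then $W_a$ has not changed since the end of round $r-1$, while the walks
for $W_b$ have even length at most $r+1$, hence at most $r$.

Extend the walks for $W_a$ by the step from $\bar a$ to $\bar b$, and those for
$W_b$ by the step from $\bar b$ to $\bar a$. The edge $ab$ has not been
processed before, so by (ii) and Definition~\ref{def:core} neither extension
backtracks. The extended walks, together with the one-edge walk from $\bar b$
to $\bar a$, satisfy (i) and (ii) for all new elements of $W_b$ and $W_a$. The
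old elements keep their walks. This proves Claim~1.

\smallskip
{\em Claim 2.} At any moment, let $b\in B$, and let $u$ be either $b'$ or
$\bar a$ for an unprocessed edge $ab$. Then $W_b\cup\{\bar b\}$ and
$W_b\cup\{u\}$ are independent in $G$.

\smallskip
By Claim~1, every vertex of $W_b\cup\{\bar b\}$ is joined to $\bar b$ by a walk
of even length at most $2k$. An edge inside this set would give a closed walk
of odd length at most $4k+1$, and hence an odd cycle of at most that length. So
the first set is independent.

It remains to exclude an edge between $u$ and some $w\in W_b$. Extend the walk
of $w$ by the step from $\bar b$ to $u$. By (ii) and
Definition~\ref{def:core} the result is non-backtracking, and its length is
between $3$ and $2k+1$. It repeats no vertex, as otherwise it would contain a
cycle of length at most $2k+1$. An edge $uw$ would therefore close it to a
cycle of length at most $2k+2$. This proves Claim~2.

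\smallskip
Now consider the potential
$$
   \Phi=\sum_{x\in V(U)}h(\bar x\mid W_x).
$$
By (a), and by (d) with $C=\emptyset$, its initial value is at most
$\sum_x\ell(\bar x)-|A|$. When $ab$ is processed, Claim~2 allows us to apply
Lemma~\ref{lem:step} with $u=\bar a$, $v=\bar b$, $Q=W_a$ and $C=W_b$. Hence
each of the $e(U)$ steps decreases $\Phi$ by at least $1$. At the end, Claim~2
with $u=b'$, together with (d) and (a), gives $h(\bar b\mid W_b)\ge1$ for every
$b\in B$. The other terms of $\Phi$ are nonnegative. Therefore
$$
   \sum_{x\in V(U)}\ell(\bar x)-|A|-e(U)\ge|B|,
$$
which is (\ref{eq:core}).
\end{IEEEproof}

\section{Star covers and unfolded cores}\label{sec:cover}

In this section we show that the inequalities (\ref{eq:core}) describe $P(G)$
for every graph $G$. We start with a linear program. It is the fractional form
of the edge orientations used for trees in \cite{ct}.

\begin{lemma}\label{lem:lp}
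A vector $\ell$ belongs to $P(G)$ if and only if there are numbers
$t_{uv}\ge0$, one for each ordered pair of adjacent vertices, such that
\begin{equation}\label{eq:edge}
   t_{uv}+t_{vu}\ge1
\end{equation}
for every edge $uv$, and
\begin{equation}\label{eq:vertex}
   1+\sum_{u\in N(v)\setminus\{w\}}t_{uv}\le\ell(v)
\end{equation}
for every vertex $v$ and every $w\in N(v)$. If the $t_{uv}$ are multiples of
$1/m$ for a positive integer $m$, then the star weights can be chosen to be
multiples of $1/m$ as well.
\end{lemma}
\begin{IEEEproof}
Given a star cover, fix a center in each star. Let $t_{uv}$ be the total weight
of the stars that have center $u$ and contain $v$. Then (\ref{eq:edge}) holds.
The weight of $v$ is at least $t_{vw}+\sum_{u\in N(v)}t_{uv}$, which is at
least the left side of (\ref{eq:vertex}).

Conversely, decrease the given numbers until (\ref{eq:edge}) holds with
equality. This can be done within the multiples of $1/m$. For a vertex $v$, let
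$\theta_1<\dots<\theta_j$ be the distinct positive values among the $t_{vu}$,
and let $\theta_0=0$. Give weight $\theta_i-\theta_{i-1}$ to the star with
center $v$ and leaf set $\{u:t_{vu}\ge\theta_i\}$. When this has been done for
all $v$, every edge has weight $1$. The weight of $v$ is
$$
  \max_w t_{vw}+\sum_{u}t_{uv}=\max_w\Bigl(1+\sum_{u\ne w}t_{uv}\Bigr),
$$
where $u$ and $w$ run over $N(v)$. This is at most $\ell(v)$.
\end{IEEEproof}

\begin{lemma}\label{lem:dual}
A vector $\ell$ belongs to $P(G)$ if and only if it satisfies
{\rm(\ref{eq:core})} for every unfolded core $U$. Moreover,
$s(G)=1+\max_U e(U)/n(U)$.
\end{lemma}
\begin{IEEEproof}
Let $\ell\in P(G)$ and $x\in V(U)$. Inequality (\ref{eq:vertex}) with
$v=\bar x$ and $w=x'$ gives $\ell(\bar x)\ge1+\sum_y t_{\bar y\bar x}$, where
$y$ runs over the neighbors of $x$ in $U$. Summing over $x$ and using
(\ref{eq:edge}), we get (\ref{eq:core}).

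Now let $\ell\notin P(G)$. By the Farkas lemma there are multipliers
$z_{uv}=z_{vu}\ge0$ for (\ref{eq:edge}) and $q_{vw}\ge0$ for (\ref{eq:vertex})
such that
\begin{equation}\label{eq:dual}
   z_{uv}\le\sum_{w\in N(v)\setminus\{u\}}q_{vw}
\end{equation}
for every ordered pair $(u,v)$ of adjacent vertices, and
\begin{equation}\label{eq:violate}
   \sum_{v,w}q_{vw}\,\ell(v)<\sum_{v,w}q_{vw}+\sum_{uv\in E(G)}z_{uv}.
\end{equation}
The nonnegative solutions of (\ref{eq:dual}) form a rational polyhedral cone,
and (\ref{eq:violate}) is strict and homogeneous. So the multipliers may be
taken to be integers.

For each $v$ and each $w\in N(v)$, create $q_{vw}$ vertices $x$ with
$\bar x=v$ and $x'=w$. Consider an edge $uv$ of $G$. By (\ref{eq:dual}) we can
choose $z_{uv}$ vertices with $\bar x=v$ and $x'\ne u$, and also $z_{uv}$
vertices with $\bar x=u$ and $x'\ne v$. Join the two chosen sets by a perfect
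matching. Doing this for all edges produces a graph $U$ that satisfies the
condition of Definition~\ref{def:core}. It is nonempty, since $q=0$ would force
$z=0$ and contradict (\ref{eq:violate}). We have $n(U)=\sum q_{vw}$ and
$e(U)=\sum z_{uv}$, so (\ref{eq:violate}) says that $U$ violates
(\ref{eq:core}).

For constant vectors the first part gives $s(G)\ge1+e(U)/n(U)$ for every $U$.
By linear programming duality, $s(G)$ is the maximum of $1+\sum z_{uv}$ over
the nonnegative solutions of (\ref{eq:dual}) with $\sum q_{vw}=1$. Scale a
rational optimal solution to integers. The construction above turns it into an
unfolded core for which equality holds.
\end{IEEEproof}

We need two known results. The first is Stinson's decomposition theorem
\cite{stinson} for stars. Suppose that a list of stars, with repetitions
allowed, covers every edge at least $m$ times and every vertex $v$ at most
$m_v$ times. Then over every sufficiently large finite field there is a linear
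scheme on $G$ with a secret of length $m$ and with $S_v$ of length at most
$m_v$. By Lemma~\ref{lem:lp}, every rational vector of $P(G)$ therefore
dominates the load vector of a linear scheme. In particular some linear scheme
has all loads at most $s(G)$.

The second is Hakimi's orientation theorem \cite{hakimi}. Call a graph
{\em $k$-sparse} if each of its subgraphs $F$ satisfies $e(F)\le k\,n(F)$. For
an integer $k$, every $k$-sparse graph has an orientation with all outdegrees
at most $k$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Stinson's. Either girth assumption implies the assumption on
cycles in Lemma~\ref{lem:entropy}. Let $\ell$ be the load vector of a scheme on
$G$.

Suppose that $s(G)\le k+1$. Nonempty subgraphs of unfolded cores are unfolded
cores, so Lemma~\ref{lem:dual} shows that every unfolded core is $k$-sparse. By
Hakimi's theorem and Lemma~\ref{lem:entropy}, $\ell$ satisfies (\ref{eq:core})
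for all of them. Hence $\ell\in P(G)$ by Lemma~\ref{lem:dual}, and in
particular $\max_v\ell(v)\ge s(G)$.

Suppose that $s(G)>k+1$. Then some unfolded core satisfies
$e(U)\ge k\,n(U)$. Choose one for which $n(U)+e(U)$ is smallest. We have
$e(U)=k\,n(U)$, as otherwise an edge could be deleted. By minimality $U$ is
$k$-sparse. Lemma~\ref{lem:entropy} now gives
$\sum_x\ell(\bar x)\ge(k+1)\,n(U)$, so $\max_v\ell(v)\ge k+1$.
\end{IEEEproof}

Two choices in Lemma~\ref{lem:lp} will be useful. Putting all $t_{uv}=1/2$
gives the bound $s(G)\le(d+1)/2$ for maximum degree $d$. If $G$ itself is
$k$-sparse, orient it with outdegrees at most $k$. Put $t_{uv}=1$ if the edge
points from $v$ to $u$, and $t_{uv}=0$ otherwise. This gives $s(G)\le k+1$.

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
For (i) use Theorem~\ref{thm:main} with $k=\lfloor d/2\rfloor$, noting that
$(d+1)/2\le k+1$. If $G$ is $d$-regular, average (\ref{eq:vertex}) over $w$ and
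sum over $v$. For every $\ell\in P(G)$ this gives
$$
   \sum_v\ell(v)\ge n(G)+\frac{d-1}{d}\,e(G)=\frac{d+1}{2}\,n(G).
$$
Hence $s(G)=(d+1)/2$.

For (ii) use $k=2$. Triangle-free planar graphs are $2$-sparse by Euler's
formula.

For (iii) write the number as $1+p/q$ with integers $p\ge q\ge1$, and let
$k=\lceil p/q\rceil$. Cut $[0,p]$ into $q$ intervals of length $p/q$, and take
these as the vertices of a multigraph $M$. For $j=1,\dots,p$, the interval
$[j-1,j]$ overlaps one or two of them in positive length. If it overlaps two,
call them $u_j$ and $v_j$, join them by an edge, and charge each end the length
of its overlap. If it overlaps only one, call it $u_j=v_j$, put a loop there,
and charge each end $1/2$. Every vertex is charged $p/q$ in total.

Free groups are residually finite. So there is a finite group $\Gamma$ with
elements $g_1,\dots,g_p$ in which no nonempty reduced word of length less than
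$4k+2$ in these elements is the identity. Let $U$ have vertex set
$V(M)\times\Gamma$, and join $(u_j,g)$ to $(v_j,gg_j)$ for all $j$ and all
$g\in\Gamma$. A cycle of $U$ spells a reduced word equal to the identity. Thus
$U$ is simple and has girth at least $4k+2$.

Obtain $G$ by attaching a new leaf $x'$ to each vertex $x$ of $U$. Then $U$ is
an unfolded core of $G$, so $s(G)\ge1+p/q$. For an edge $uv$ of $U$, let
$t_{uv}$ be the charge that its end at $v$ inherits from $M$. On the pendant
edges put $t_{xx'}=1$ and $t_{x'x}=0$. Lemma~\ref{lem:lp} gives
$s(G)\le1+p/q\le k+1$, and Theorem~\ref{thm:main} gives $\sigma(G)=1+p/q$.
\end{IEEEproof}

\section{Linear schemes}\label{sec:linear}

For a linear scheme we can read off a solution of
(\ref{eq:edge})--(\ref{eq:vertex}) directly, looking only at the neighborhood
of each edge.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
Regard $\xi$ and the $S_v$ as linear maps on a vector space $R$ over the finite
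field $\mathbb F$, where $\xi$ maps $R$ onto $\mathbb F^m$. Then $m\,\ell(v)$
is the rank of $S_v$. For a vertex set $I$, let $K(I)$ be the subspace of $R$
on which all shares of $I$ vanish. If $I$ is independent, then
$\xi(K(I))=\mathbb F^m$, because the secret is still uniform given that these
shares are zero.

For an edge $uv$ the map $\xi$ vanishes on $K(\{u,v\})$. So we can write
$\xi=\alpha_{uv}+\alpha_{vu}$, where $\alpha_{uv}:R\to\mathbb F^m$ is a linear
function of $S_u$ and $\alpha_{vu}$ is a linear function of $S_v$. Fix one such
decomposition for each edge, and define
$$
  L_{uv}=\alpha_{uv}\bigl(K(N(v)\setminus\{u\})\bigr),\qquad
  t_{uv}=\frac{\dim L_{uv}}{m}.
$$

The set $I=(N(v)\setminus\{u\})\cup(N(u)\setminus\{v\})$ is independent, since
$G$ has no triangles and no four-cycles. Hence
$\mathbb F^m=\xi(K(I))\subseteq L_{uv}+L_{vu}$, which proves (\ref{eq:edge}).

To prove (\ref{eq:vertex}), fix $v$ and $w\in N(v)$. Define
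$\psi:R\to(\mathbb F^m)^{N(v)}$ by
$$
   \psi(r)_u=\alpha_{vu}(r)=\xi(r)-\alpha_{uv}(r).
$$
This is a linear function of $S_v$, so its image has dimension at most
$m\,\ell(v)$. For $r\in K(N(v))$ all coordinates of $\psi(r)$ equal $\xi(r)$.
As $N(v)$ is independent, the image contains the $m$-dimensional space $Z$ of
vectors whose coordinates are all equal.

For $r\in K(N(v)\setminus\{u\})$, the vector $\psi(r)$ is an element of $Z$
with $\alpha_{uv}(r)$ subtracted from coordinate $u$. So the image also
contains the space $Z_u$ of vectors that have coordinate $u$ in $L_{uv}$ and
all other coordinates zero. The sum of $Z$ and the spaces $Z_u$ with $u\ne w$
is direct, as we see by looking first at coordinate $w$. Therefore
$$
   m\,\ell(v)\ge m+\sum_{u\in N(v)\setminus\{w\}}\dim L_{uv},
$$
which is (\ref{eq:vertex}). Lemma~\ref{lem:lp} gives $\ell\in P(G)$. Thus
$\lambda(G)\ge s(G)$, and Stinson's theorem gives equality.
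\end{IEEEproof}

\section{Algorithms}\label{sec:alg}

The system (\ref{eq:edge})--(\ref{eq:vertex}) has $2e(G)$ nonnegative variables
$t_{uv}$ and $3e(G)$ constraints. So the maximum, or any weighted average with
nonnegative rational weights, can be minimized over $P(G)$ in polynomial time.
Below $2$ there is a faster method, which adapts the recursion for the largest
core of a tree in \cite{ct}.

\begin{lemma}\label{lem:alg}
Suppose that the set $D$ of vertices of degree at least three induces a forest
in $G$. Then the connected unfolded cores of $G$ have a largest number $c$ of
vertices, and $s(G)=2-1/c$. In linear time one can find $c$ and a solution of
{\rm(\ref{eq:edge})--(\ref{eq:vertex})} for $\ell\equiv2-1/c$ that consists of
multiples of $1/c$.
\end{lemma}
\begin{IEEEproof}
Choose a root in each component of the forest on $D$, and direct the edges of
the forest from child to parent. Direct every other edge of $G$ away from an
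endpoint of smaller degree, breaking ties arbitrarily. Then a root has no
outgoing edge, and any other vertex of $D$ has exactly one, which leads to its
parent.

For $v\notin D$ put $\mu(v)=\deg(v)-1$. For $v\in D$, treating children before
their parents, put
$$
   \mu(v)=1+\sum_{u\to v}\mu(u)-\min_{u\to v}\mu(u).
$$
Let $\nu(v)=\mu(v)$ if $v$ is a root, and let $\nu(v)=1+\sum_{u\to v}\mu(u)$
for the other $v\in D$. Let $\gamma$ be the least positive integer that is at
least every $\nu(v)$, and is at least $2$ in case two vertices of degree two
are adjacent. Note that $\mu(v)\le\gamma$ for all $v$. For each directed edge
$u\to v$ set
$$
   t_{uv}=\mu(u)/\gamma,\qquad t_{vu}=1-\mu(u)/\gamma .
$$
All of this takes linear time, and (\ref{eq:edge}) holds.

To verify (\ref{eq:vertex}) for $\ell\equiv2-1/\gamma$, we must show that
$T=\gamma\sum_{u\in N(v)\setminus\{w\}}t_{uv}$ is at most $\gamma-1$. If $v$ is
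a leaf, then $T=0$. If $v$ has degree two, then $T$ is $\gamma-1$, $0$ or $1$,
and the last case needs to be considered only when $v$ has a neighbor of degree
two, so that $\gamma\ge2$. If $v$ is a root, or if $v\in D$ and $w$ is its
parent, then $T\le\nu(v)-1$. In the remaining case $v\in D$ has a parent and
$w\to v$. The parent contributes $\gamma-\mu(v)$ to $T$, and the other terms
contribute at most $\mu(v)-1$.

Thus $s(G)\le2-1/\gamma$. A connected unfolded core with $n$ vertices has at
least $n-1$ edges, so $s(G)\ge2-1/n$ by Lemma~\ref{lem:dual}. It follows that
$n\le\gamma$. To finish the proof it is enough to find a connected unfolded
core with $\gamma$ vertices.

For each edge $u\to v$ with $\mu(u)>0$ we construct a connected unfolded core
$U_{uv}$ with $\mu(u)$ vertices. It will have a distinguished vertex $x$ such
that $\bar x=u$, $x'\ne v$, and no neighbor $y$ of $x$ has $\bar y=v$. If $u$
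has degree two, take the single vertex $x$, and let $x'$ be the neighbor of $u$
other than $v$.

We treat the vertices $v\in D$ with children before their parents. Given
$w\in N(v)$, take disjoint copies of $U_{uv}$ for all $u\to v$ with $u\ne w$
and $\mu(u)>0$. Join their distinguished vertices to a new vertex $x$ with
$\bar x=v$ and $x'=w$. The result is a connected unfolded core. If $w$
minimizes $\mu(w)$ subject to $w\to v$, it has $\mu(v)$ vertices, and with $x$
distinguished it serves for the edge from $v$ to its parent, if there is one.
If $w$ is the parent of $v$, it has $\nu(v)$ vertices.

So every $\nu(v)$ is the size of a connected unfolded core. A single vertex is
also one, and so is an edge between two vertices of degree two. Hence the size
$\gamma$ is attained, and $c=\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:six}]
We apply Theorem~\ref{thm:main} with $k=1$. If $D$ induces a forest, then
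Lemma~\ref{lem:alg} gives $\sigma(G)=s(G)=2-1/c$ and computes $c$. By
Lemma~\ref{lem:lp} there is a list of stars covering each edge at least $c$
times and each vertex at most $2c-1$ times. Stinson's theorem turns it into the
required scheme.

Otherwise take a cycle inside $D$. Each of its vertices $x$ has a neighbor $x'$
other than its two neighbors along the cycle. So the cycle is an unfolded core
with as many edges as vertices. Hence $s(G)\ge2$ by Lemma~\ref{lem:dual}, and
$\sigma(G)\ge2$ by Theorem~\ref{thm:main}. If the maximum degree is three, then
$s(G)\le(3+1)/2=2$. If $G$ has only one cycle, then it is $1$-sparse, and again
$s(G)\le2$.
\end{IEEEproof}

\end{document}
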